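\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\KL}[2]{\mathrm{D}(#1 \,\|\, #2)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\hat{P}_n}
\newcommand{\emp}{\hat{\mu}}

\begin{document}

\title{The finite-sample error in Sanov's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the finite-sample error of Sanov's approximation on a general alphabet, when distributions are compared through a bounded class of test functions.
For every law and sample size, the worst error over Lipschitz functionals is, up to universal constants, the minimax coding regret of the exponential family that the class generates.
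The same quantity gives an optimal anti-concentration bound, and it bounds the total correlation of a sample conditioned on strictly feasible linear constraints.
In Kolmogorov distance the error has order $n^{1/3}$, where the usual change-of-measure and covering arguments give $n^{1/2}$.
The main tool is an Anderson-type inequality that needs neither symmetry nor log-concavity.
\end{abstract}

\vspace{1em}
Sanov's theorem says that $n$ independent draws from $P$ resemble another distribution $Q$ with probability roughly $e^{-n \KL{Q}{P}}$.
On a finite alphabet, counting types makes this precise at every $n$.
On a general alphabet, how closely can the sample be made to resemble $Q$, and what does this cost beyond the relative entropy?

\section{Setup}

Let $\cX$ be a standard Borel space.
For a finite signed measure $\xi$ we write $\xi f := \int f \, d\xi$, and $uP$ is the measure with density $u$ relative to $P$.
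Relative entropy is denoted by $\mathrm{D}$.
A point $z \in \cX^n$ has empirical measure $\emp_z := \frac1n \sum_i \delta_{z_i}$, and $\Pn := \emp_Z$ when $Z \sim P^n$.
All events and functionals of $\Pn$ are assumed measurable.
The letters $C, c$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

Our model is the following classical estimate.

\begin{theorem}[Method of types \cite{CT06}]
\label{thm:types}
If $\cX$ is finite and $Q = \emp_z$ for some $z \in \cX^n$, then
\[
- n \KL{Q}{P} - |\cX| \ln (n+1) \;\le\; \ln \Pr ( \Pn = Q ) \;\le\; - n \KL{Q}{P} .
\]
\end{theorem}

The upper bound extends to all alphabets.
Let $\mu_\cA$ be the law of the sample given $\Pn \in \cA$, and let $\omega_\cA$ be its one-coordinate marginal.
Csisz\'ar's identity \cite{Csi84} reads
\begin{equation}
\label{eq:csiszar}
- \ln \Pr ( \Pn \in \cA ) = n \KL{\omega_\cA}{P} + \KL{\mu_\cA}{\omega_\cA^n} .
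\end{equation}
If $\cA$ is closed under mixtures, then $\omega_\cA \in \cA$.
Dropping the last term, the \emph{total correlation}, then gives Sanov's upper bound at every $n$.
Balsubramani \cite{Bal20} sought a matching lower bound from \eqref{eq:csiszar}.
His estimate of the total correlation is $n$ times the entropy of $\omega_\cA$, which leaves a gap linear in $n$.

\paragraph*{Test functions.}
Fix a symmetric convex class $\cF$ of measurable functions $\cX \to [-1,1]$, and define the seminorm
\[
\| \xi \| := \sup_{f \in \cF} \xi f .
\]
For measurability, assume that every $f \in \cF$ is the pointwise limit of a sequence from a fixed countable subclass.
This setting covers the Kolmogorov distance, the Wasserstein distance $W_1$ on a bounded space, and means of bounded vectors in a separable Banach space.

\paragraph*{Complexity.}
Let $\sigma_P(f)$ be the standard deviation of $f$ under $P$.
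Let $N_P(\epsilon)$ be the size of a smallest $\epsilon$-net in $\cF$ for the seminorm $\sigma_P$.
The role of $|\cX| \ln(n+1)$ will be played by
\begin{equation}
\label{eq:K}
K_n(P) := 1 + \inf_{\epsilon > 0} \big\{ n \epsilon^2 + \ln N_P(\epsilon) + W_P(\epsilon) \big\} ,
\qquad
W_P(\epsilon) := \E \sup_{f \in \cF ,\ \sigma_P(f) \le \epsilon} n (\Pn - P) f .
\end{equation}
For bounded $g$, put $\psi(g) := \ln P e^{g}$ and $P_g := e^{g - \psi(g)} P$.
We also use
\[
\Lambda_n(P) := - \ln \E \, e^{- n \| \Pn - P \|} ,
\qquad
R_n(P) := \ln \int \sup_{f \in \cF} \frac{d P_f^n}{d P^n} \, dP^n .
\]
The first is a small-ball exponent.
The second is the minimax regret of coding $n$ symbols against the family $\{ P_f : f \in \cF \}$ \cite{Sht87}.

\section{Main results}

\subsection{A tight lower bound on any alphabet}

The first result extends the lower bound of Theorem \ref{thm:types}.
Its error term does not involve $P$, and has the best possible order for each $Q$, $\cF$ and $n$.

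\begin{theorem}
\label{thm:lower}
For all distributions $P, Q$ and all $n$,
\begin{equation}
\label{eq:lower}
\ln \Pr \Big( n \| \Pn - Q \| \le C K_n(Q) \Big) \;\ge\; - n \KL{Q}{P} - C K_n(Q) .
\end{equation}
Conversely, if \eqref{eq:lower} holds at $P = Q$ with some $t$ in place of $C K_n(Q)$, then $K_n(Q) \le C (1+t)$.
\end{theorem}

For the Kolmogorov distance, $K_n(Q) \le C n^{1/3}$ (Section \ref{sec:examples}).
The ball in \eqref{eq:lower} then has radius $O(n^{-2/3})$, far below the typical fluctuation of a sample from a continuous $Q$.

For convex sets, this bounds the term that is dropped from \eqref{eq:csiszar}.

\begin{corollary}
\label{cor:convex}
Let $\cA = \{ Q : Q f_j \ge \alpha_j \ \forall j \}$ for countably many $f_j \in \cF$.
Suppose that $\KL{Q_0}{P} < \infty$ and $Q_0 f_j \ge \alpha_j + \rho$ for all $j$, where $\rho > 0$.
Let $P^*_\cA$ minimize $\KL{\cdot}{P}$ on $\cA$, and let $\kappa$ be the supremum of $K_n$ on the segment from $P^*_\cA$ to $Q_0$.
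If $n \rho \ge C \kappa$, then
\[
\KL{\mu_\cA}{\omega_\cA^n}
\le \KL{\mu_\cA}{P_\cA^{*n}}
\le - \ln \Pr ( \Pn \in \cA ) - n \KL{P^*_\cA}{P}
\le C \Big( 1 + \frac{\KL{Q_0}{P}}{\rho} \Big) \kappa .
\]
\end{corollary}

By superadditivity of relative entropy, any $o(n/\kappa)$ coordinates of the conditioned sample are therefore asymptotically i.i.d.\ with law $P^*_\cA$.
For a strictly feasible Kolmogorov band, this allows $o(n^{2/3})$ coordinates.

\subsection{Extensions beyond convexity}

For Lipschitz functionals, $K_n(P)$ is the exact order of the error in both directions.

\begin{theorem}
\label{thm:lip}
For all $P$ and $n$,
\begin{equation}
\label{eq:equiv}
K_n(P) \;\asymp\; 1 + \Lambda_n(P) \;\asymp\; 1 + R_n(P) .
\end{equation}
If $|F(Q) - F(Q')| \le \| Q - Q' \|$ for all distributions $Q, Q'$, then
\begin{equation}
\label{eq:varadhan}
\Big| \ln \E \, e^{n F(\Pn)} - n \sup_{Q} \big\{ F(Q) - \KL{Q}{P} \big\} \Big| \;\le\; C K_n(P) .
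\end{equation}
The expression inside the absolute value equals $-\Lambda_n(P)$ for one such $F$, and $R_n(P)$ for another.
\end{theorem}

A slack of this order also occurs for a convex set that does not depend on $n$.
Attach an independent fair bit to each draw, and require the frequency of ones to be at least $\frac34 + \| \Pn - P \|$.
These are linear constraints with a strictly feasible point.
Chernoff's bound for the bits shows that the probability is at most Sanov's bound times $\E \, 3^{-n \| \Pn - P \|} \le e^{-\Lambda_n(P)}$.

Finally, we treat arbitrary sets, uniformly over $P$.
With independent uniform signs $\zeta_i$, define
\[
r_m := \sup_{x \in \cX^m} \E \sup_{g \in \cF + \R} \sum_{i=1}^m \big( \zeta_i g(x_i) - g(x_i)^2 \big) ,
\qquad
\Gamma_n := \sum_{m=1}^n \frac{r_m}{m} .
\]
Here $r_m$ is an offset Rademacher complexity \cite{LRS15}, and constant functions show that $r_m \ge 1/4$.
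Let $\cA^{+\delta}$ consist of the distributions whose closed $\delta$-ball meets $\cA$, and $\cA^{-\delta}$ of those whose closed $\delta$-ball lies in $\cA$.

\begin{theorem}
\label{thm:sets}
Let $\delta = C \Gamma_n / n$. For every $P$ and every set $\cA$ of distributions,
\begin{equation}
\label{eq:sets}
- \inf_{Q \in \cA^{-\delta}} \KL{Q}{P} - \delta
\;\le\; \frac1n \ln \Pr ( \Pn \in \cA )
\;\le\; - \inf_{Q \in \cA^{+\delta}} \KL{Q}{P} + \delta .
\end{equation}
Moreover,
\begin{equation}
\label{eq:compare}
c \max_{m \le n} r_m \;\le\; \sup_P K_n(P) \;\le\; C \Gamma_n ,
\end{equation}
and any $\delta$ for which \eqref{eq:sets} holds for all $P$ and $\cA$ satisfies $\sup_P K_n(P) \le C (1 + n \delta)$.
\end{theorem}

Thus $\Gamma_n$ has the optimal order whenever $r_m$ grows like a positive power of $m$.
In general it is optimal up to a factor $\ln (en)$.

\subsection{Examples}
\label{sec:examples}

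If $\cF$ spans a space of dimension $d$, then $r_m \le \min (m, d+1)/4$.
So $\Gamma_n \le C d \ln (2 + n/d)$, which recovers the order in Theorem \ref{thm:types}.

If $\sup_P \ln N_P(\epsilon) = O(\epsilon^{-p})$ with $0 < p < 2$, then $r_n$ and $\Gamma_n$ are $O(n^{p/(2+p)})$.\footnote{
Center each $f$ at its average over $x_1, \dots, x_m$; the free constant then contributes exactly $1/4$ to $r_m$.
Let $h$ be the supremum of $\sum_i \zeta_i f(x_i)$ over the centered functions with empirical standard deviation at most $\epsilon$.
By convexity of $\cF$, the remaining supremum is at most $h + h^2/(4m\epsilon^2)$.
Dudley's bound gives $\E h^2 = O(m \epsilon^{2-p})$. Take $\epsilon = m^{-1/(2+p)}$.}
If some $P$ attains the entropy bound, then \eqref{eq:K} shows that $K_n(P)$ has this order too.
The symmetric convex hull of a countable class of sets of VC dimension $v$ satisfies the bound with $p = 2v/(v+1)$ \cite[Section 2.6]{VW96}.
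Hence $\Gamma_n = O(n^{v/(2v+1)})$, an exponent below $1/2$ for every VC class.

For the Kolmogorov distance on $\R$ we have $p = 1$, the entropy exponent of monotone functions, and every continuous $P$ attains it.
So $K_n(P) \asymp n^{1/3}$ for continuous $P$.
The bounds \eqref{eq:sets} hold with $\delta = C n^{-2/3}$ for all laws and all events, and with no $\delta$ of smaller order.

\section{Discussion}

The lower bounds rest on a recentering principle.
If a sample can be confined cheaply near any target, then it can be confined near its own law, without changing its marginals.

\begin{lemma}
\label{lem:recenter}
Let $\nu$ be a law on $\cX^n$ and $\xi$ a finite signed measure.
Suppose that
\[
\KL{\nu}{P^n} \le a , \qquad \E_{Z \sim \nu} \| n \emp_Z - \xi \| \le b .
\]
Then some law $\nu'$, with every marginal equal to $P$, satisfies
\[
\KL{\nu'}{P^n} \le C a , \qquad \E_{Z \sim \nu'} \, n \| \emp_Z - P \| \le C (a + b) .
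\]
\end{lemma}

For instance, let $S$ be a sum of i.i.d.\ vectors of norm at most one in a separable Banach space, and let $q = \Pr ( \| S - x \| \le r ) > 0$.
Apply the lemma to the conditioned sample, then use Markov's inequality and \eqref{eq:cond} below.
This gives
\[
\Pr \big( \| S - \E S \| \le C ( r + \ln (1/q) ) \big) \;\ge\; q^{C} / 4 ,
\]
a dimension-free substitute for Anderson's inequality \cite{And55}.

The closest earlier results are Gaussian.
Kuelbs and Li \cite{KL93} and Li and Linde \cite{LL99} related Gaussian small-ball probabilities to metric entropy, and our use of entropy duality follows that line of work.
Mourtada characterized Gaussian minimax regret \cite{Mou23} and Gaussian small-ball probabilities \cite{Mou26} by covering numbers and local widths.
The form of \eqref{eq:K} is taken from his results.
For Gaussian measures, Anderson's inequality centers a ball and the Cameron--Martin formula moves it.
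Neither is available for empirical measures.
Lemma \ref{lem:recenter} and the proof of Theorem \ref{thm:lower} replace them.

For Sanov's theorem itself, the usual finite-sample lower bound changes measure to $Q^n$ (see \cite{CG07}).
It needs a ball that is typical under $Q$, and so a radius of order at least $n^{-1/2}$.
The covering upper bound \cite[Exercise 6.2.19]{DZ98} also stops at $n^{-1/2}$ in Kolmogorov distance, where a $\delta$-cover needs at least $e^{c/\delta}$ balls.
Dominating points give finer estimates for convex sets in finite dimension \cite{Ney83}, and in Banach spaces under further assumptions on the boundary or the law \cite{EK96, DK98, Kue00}.
On finite alphabets, Balsubramani \cite{Bal26} estimates the total correlation by counting types.
Nonlinear large deviation theory bounds errors like \eqref{eq:varadhan} through covering numbers or global widths of a set of gradients \cite{CD16, Eld18, Aug21}.
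The global width here is $n \E \| \Pn - P \|$.
It always dominates $\Lambda_n(P)$, and it is polynomially larger in the examples above.

The proofs view relative entropy as a control cost, as in \cite{DE97}.
The time reversal in the proof of Theorem \ref{thm:lip} has a Gaussian precedent in \cite{CFM24}.
The one deep external input is the entropy duality theorem of Artstein, Milman and Szarek \cite{AMS04}.

We do not treat unbounded test functions.
We also do not know whether the upper bound in \eqref{eq:sets} always holds with $\sup_P K_n(P)$ in place of $\Gamma_n$.
The lower bound does, by Theorem \ref{thm:lower}.

\section{Proofs}

Expectations of random measures are taken setwise.
Jensen's inequality applies to $\| \cdot \|$, which is a countable supremum of linear functionals.
We use three standard facts.
Let $Z \sim \nu$, let $\omega_i$ be the conditional law of $Z_i$ given $Z_{<i}$, and let $\omega = \E \emp_Z$ be the average marginal.
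Then
\begin{equation}
\label{eq:chain}
n \KL{\omega}{P} \le \sum_i \E \KL{\omega_i}{P} = \KL{\nu}{P^n} .
\end{equation}
For an event $G$ with $\nu(G) > 0$,
\begin{equation}
\label{eq:cond}
- \ln P^n(G) \le \KL{\nu(\cdot \mid G)}{P^n} \le \frac{\KL{\nu}{P^n} + \ln 2}{\nu(G)} ,
\end{equation}
with equality on the left when $\nu = P^n$.
Lastly, for a probability density $w$,
\begin{equation}
\label{eq:phi}
\KL{wP}{P} = P \phi(w) , \qquad \phi(w) := w \ln w - w + 1 \ge c \min \{ (w-1)^2 , |w-1| \} .
\end{equation}

Theorem \ref{thm:lower} uses Lemma \ref{lem:recenter} and the next two lemmas. All three are proved after it.

\begin{lemma}
\label{lem:ball}
Some finite signed measure $\xi$ satisfies $\Pr \big( \| n \Pn - \xi \| \le C K_n(P) \big) \ge e^{- C K_n(P)}$.
\end{lemma}

\begin{lemma}
\label{lem:stable}
If $P/M \le Q \le M P$, then $K_n(Q) \le M^2 K_n(P)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
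Write $K = K_n(Q)$.

\emph{Step 1.}
We claim that for every $Q$ there is a law $\nu$, with average marginal $\omega$, such that
\begin{equation}
\label{eq:claim}
n \| \emp_Z - Q \| \le C K \quad \nu\text{-a.s.} ,
\qquad \KL{\nu}{Q^n} \le C K ,
\qquad \tfrac23 Q \le \omega \le \tfrac43 Q .
\end{equation}
Condition $Q^n$ on the ball given by Lemma \ref{lem:ball}, and apply Lemma \ref{lem:recenter}.
The resulting law has marginals $Q$.
By Markov's inequality it gives probability at least $4/5$ to $\{ n \| \emp_Z - Q \| \le C K \}$.
Condition on this event to get $\nu_1$.
By \eqref{eq:cond}, $\nu_1$ has the first two properties in \eqref{eq:claim}.
Its average marginal is $wQ$ with $w \le 5/4$.

It remains to fill in the region where $w$ is small.
Put $d = (\frac34 - w)_+$ and $\tau = Q d$.
By \eqref{eq:chain} and \eqref{eq:phi}, $n \tau \le C K$.
Let $j = \lfloor n \tau \rfloor + 1 \le CK$ and $s = j/n$.
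If $s > 1/20$, then $n \le C K$, and $\nu = Q^n$ satisfies \eqref{eq:claim}.
Otherwise define the probability density $q = (d + s - \tau)/s$.
Obtain $\nu$ from $\nu_1$ by replacing $j$ uniformly chosen coordinates with independent draws from $qQ$.
This moves $n \emp_Z$ by at most $2j$.
The new average marginal has density $(1-s) w + d + s - \tau$, which lies between $\frac34 - \frac1{16} > \frac23$ and $\frac54 + \frac1{20} < \frac43$.

The same replacement applied to $Q^n$ gives a law $\pi$ with
\[
\frac{d\pi}{dQ^n}(z) = \binom{n}{j}^{-1} \sum_{|J| = j} \prod_{i \in J} q(z_i)
\le \prod_{i=1}^n \big( 1 + s q(z_i) \big) ,
\]
because $\binom nj \ge s^{-j}$.
By data processing,
\[
\KL{\nu}{Q^n} \le \KL{\nu}{\pi} + n s \, \omega q \le \KL{\nu_1}{Q^n} + \tfrac43 j .
\]
This proves \eqref{eq:claim}.

\emph{Step 2.}
Assume $\KL{Q}{P} < \infty$, so that $g = \ln (dQ/dP)$ is $Q$-integrable.
Since $g$ may be very large, we perturb $Q$ in advance to offset the change of marginal in Step 1.
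For a constant $C_0$ to be chosen, let
\[
U = \big\{ u : \ |u| \le \tfrac12 , \ \ Q u = 0 , \ \ n \| uQ \| + n Q u^2 \le C_0 K \big\} .
\]
Choose $u \in U$ that minimizes $Q(ug)$ to within $1/n$, and put $Q' = (1+u) Q$.
Lemma \ref{lem:stable} gives $K_n(Q') \le 4K$.
Let $\nu, \omega$ be given by Step 1 for $Q'$, and write $Q' - \omega = v Q$.

By \eqref{eq:claim}, we have $|v| \le (1+u)/3 \le 1/2$, $Qv = 0$ and $n \| vQ \| \le C K$.
By \eqref{eq:chain} and \eqref{eq:phi}, also $n Q v^2 \le C n \KL{\omega}{Q'} \le C K$.
These constants do not depend on $C_0$, so $v \in U$ when $C_0$ is large enough.
Since $\omega = (1 + u - v) Q$,
\[
\omega g = \KL{Q}{P} + Q(ug) - Q(vg) \le \KL{Q}{P} + \frac1n ,
\qquad
\omega \ln (1+u) \le Q (u^2 - uv) \le \frac{2 C_0 K}{n} .
\]
Therefore
\[
\KL{\nu}{P^n} = \KL{\nu}{Q'^{\,n}} + n \, \omega \ln(1+u) + n \, \omega g \le n \KL{Q}{P} + C K .
\]
As $\nu$ is carried by $\{ n \| \emp_Z - Q \| \le C K \}$, the left side of \eqref{eq:cond} gives \eqref{eq:lower}.

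For the converse, the hypothesis implies $\Lambda_n(Q) \le 2t$.
The conclusion then follows from \eqref{eq:equiv}, whose proof does not use this theorem.
\end{proof}

We prove Lemma \ref{lem:recenter} by passing to a linear control problem and back.
Let $Y \sim P^n$.
A \emph{control} is a sequence of jointly measurable random functions $u_i = u_i(Y_{<i} ; \cdot)$ on $\cX$ with
\[
|u_i| \le \tfrac12 , \qquad P u_i = 0 , \qquad \E \, u_i(x) = 0 \ \text{ for all } x .
\]
Its \emph{cost} is $\sum_i \E P u_i^2$, and its \emph{residual} is $T := \sum_i ( \delta_{Y_i} - P + u_i P )$.
The noise $Y$ does not depend on the control, so a target can be removed by subtracting means.

\begin{lemma}
\label{lem:control}
Under the hypotheses of Lemma \ref{lem:recenter}, there is a control with cost at most $Ca$ and $\E \| T \| \le C (a+b)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:control}]
Let $w_i P$ be the conditional laws of $\nu$, and put $s_i = (\frac12 - w_i)_+$.
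Let $\pi_i$ be the probability measure proportional to $(w_i - \frac12)_+ P$.
Given $Y \sim P^n$, generate $Z$ sequentially.
Take $Z_i = Y_i$ with probability $\frac12 - s_i(Y_i)$, and otherwise draw $Z_i$ from $\pi_i$.
Given $(Y, Z_{<i})$, the law of $Z_i$ is
\begin{equation}
\label{eq:kernel}
\tfrac12 \delta_{Y_i} + \tfrac12 \pi_i + s_i(Y_i) ( \pi_i - \delta_{Y_i} ) .
\end{equation}
The variable $Y_i$ is independent of $Z_{<i}$, and averaging \eqref{eq:kernel} over it gives $w_i P$.
Hence $Z \sim \nu$.
Subtracting this average also shows that \eqref{eq:kernel} equals
\[
w_i P + \tfrac12 ( \delta_{Y_i} - P ) + e_i , \qquad \text{where } \ \E \| e_i \| \le 4 \, \E P s_i .
\]

Let $v_i$ be $2(w_i - 1)$ clipped to $[-\frac18, \frac18]$.
By \eqref{eq:phi}, each of $s_i$, $v_i^2$ and $|2(w_i - 1) - v_i|$ is at most $C \phi(w_i)$.
In particular $|P v_i| \le C P \phi(w_i)$.
By \eqref{eq:chain}, $\sum_i \E P \phi(w_i) \le a$.

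Put $\tilde v_i = \E [ v_i - P v_i \mid Y ]$, which depends only on $Y_{<i}$, and $\tilde T = \sum_i ( \delta_{Y_i} - P + \tilde v_i P )$.
The preceding bounds give
\[
\sum_i \E P \tilde v_i^2 \le C a ,
\qquad
\E \big\| \tilde T - 2 \, \E [ n \emp_Z - n P \mid Y ] \big\| \le C a .
\]
By Jensen's inequality, $\E \| \tilde T - 2 (\xi - nP) \| \le 2b + Ca$.
Now $u_i = \tilde v_i - \E \tilde v_i$ is a control with cost at most $Ca$.
Its residual is $T = \tilde T - \E \tilde T$, so $\E \| T \| \le 2 (2b + Ca)$.
\end{proof}

\begin{lemma}
\label{lem:couple}
Suppose that the conditional laws of $Z$ satisfy $\omega_i \le M P$.
Given $Z$, draw $Y_1, \dots, Y_n$ independently, with $Y_i \sim P + ( \delta_{Z_i} - \omega_i ) / M$.
Then $Y \sim P^n$, and $Y_{\ge i}$ is independent of $Z_{<i}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:couple}]
The hypothesis makes these probability measures.
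The law of $Y_{<i}$ given $Z$ depends only on $Z_{<i}$.
So given $(Y_{<i}, Z_{<i})$, the variable $Z_i$ still has law $\omega_i$, and $Y_i$ has law $P$.
Both assertions follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:recenter}]
Take the control from Lemma \ref{lem:control}.
We define the conditional laws $\omega_i$ of a new sample $Z$ recursively, coupling $Y$ to $Z$ by Lemma \ref{lem:couple} with $M = 2$.
Once $\omega_1, \dots, \omega_{i-1}$ are defined, so is the law of $Y_{<i}$ given $Z$, and it depends only on $Z_{<i}$.
Hence $\bar u_i = \E [ u_i \mid Z ]$ is a known function of $Z_{<i}$.
Set $\omega_i = (1 + 2 \bar u_i) P \le 2P$, and let $\nu'$ be the resulting law of $Z$.

Since $Y \sim P^n$, we have $\E \bar u_i = 0$, so every marginal of $\nu'$ is $P$.
By \eqref{eq:chain} and $\phi(w) \le (w-1)^2$,
\[
\KL{\nu'}{P^n} \le 4 \sum_i \E P \bar u_i^2 \le C a .
\]
Finally,
\[
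\E [ T \mid Z ] = \sum_i \big( \tfrac12 ( \delta_{Z_i} - \omega_i ) + \bar u_i P \big) = \tfrac n2 ( \emp_Z - P ) ,
\]
so $\E \, n \| \emp_Z - P \| \le 2 \E \| T \| \le C(a+b)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
Let $N(L, L')$ be the number of translates of $L'$ needed to cover $L$.
The duality theorem \cite[Theorem 1]{AMS04} gives universal constants $\alpha, \beta$ such that
\[
N(B_2 , \alpha L^\circ) \le N(L, B_2)^\beta
\]
for every symmetric convex body $L \subset \R^d$, with polar $L^\circ$ and Euclidean unit ball $B_2$.

Let $H$ be the mean-zero subspace of $L^2(P)$.
Consider finitely many points in its unit ball that are more than $2 \alpha \epsilon$ apart in the seminorm $u \mapsto \| uP \|$.
Project $\{ (f - Pf)/\epsilon : f \in \cF \}$ orthogonally onto their span, and let $L$ be the closure of the image.
Then project the points onto the span of $L$.
These projections preserve the distances in question and do not increase covering numbers.
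So there are at most $N_P(\epsilon)^\beta$ points.
It follows that the unit ball of $H$ has a $2\alpha\epsilon$-net of at most this size in the seminorm.

Write $K = K_n(P)$, and choose $\epsilon$ with $\ln N_P(\epsilon) + W_P(\epsilon) \le K$.
Let $S = n (\Pn - P)$ and $h = \sup \{ S f : f \in \cF , \ \sigma_P(f) \le \epsilon \}$.
Equip $\operatorname{span}(\cF) \times H$ with the seminorm $\max \{ |f|_\cF , \sigma_P(g)/\epsilon \}$, where $|\cdot|_\cF$ is the gauge of $\cF$.
On the subspace of pairs $(f, f - Pf)$, the functional $Sf$ has norm at most $h$.
By Hahn--Banach it has an extension $\ell$ with the same bound.
Write $\ell(0, g) = P(ug)$ with $u \in H$.
Then
\[
\sigma_P(u) \le h / \epsilon , \qquad \| S - uP \| = \sup_{f \in \cF} \ell(f, 0) \le h .
\]
With probability at least $1/2$, we have $h \le 2K$.
On this event, $S$ lies in one of at most $e^{\beta K}$ fixed balls of radius $(2 + 4\alpha) K$.
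One of these balls has probability at least $e^{-\beta K}/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
The seminorms $\sigma_P$ and $\sigma_Q$ agree within a factor $\sqrt M$.
So $N_Q(\sqrt M \epsilon) \le N_P(\epsilon)$, and $\sigma_Q(f) \le \sqrt M \epsilon$ implies $\sigma_P(f/M) \le \epsilon$.
Lemma \ref{lem:couple} with $Z \sim Q^n$ gives $\emp_Z - Q = M \, \E [ \emp_Y - P \mid Z ]$.
By Jensen's inequality, $W_Q(\sqrt M \epsilon) \le M^2 W_P(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
The set $\cA$ is closed under mixtures and in total variation.
So $P^*_\cA$ exists, and $\KL{\omega_\cA}{P} \ge \KL{\omega_\cA}{P^*_\cA} + \KL{P^*_\cA}{P}$ \cite{Csi75}.
Also
\[
\KL{\mu_\cA}{P_\cA^{*n}} = n \KL{\omega_\cA}{P^*_\cA} + \KL{\mu_\cA}{\omega_\cA^n} .
\]
With \eqref{eq:csiszar}, these give the first two inequalities, as in \cite{Csi84, Bal20}.

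For the last, take $t = C \kappa / (n \rho) \le 1$ and $Q = (1-t) P^*_\cA + t Q_0$.
The ball of radius $t \rho = C \kappa / n$ around $Q$ lies in $\cA$, and $\KL{Q}{P} \le \KL{P^*_\cA}{P} + t \KL{Q_0}{P}$.
Apply Theorem \ref{thm:lower}, which also shows that $\Pr(\Pn \in \cA) > 0$.
\end{proof}

The remaining proofs use the regularized rate function
\[
\Psi_\lambda(\mu) := \sup_{f \in \lambda \cF} \{ \mu f - \psi(f) \} , \qquad \lambda \ge 0 .
\]
Note that $R_n(P) = \ln \E \, e^{n \Psi_1(\Pn)}$. We record a standard duality.

\begin{lemma}
\label{lem:dual}
For every distribution $\mu$, we have $\Psi_\lambda(\mu) = \inf_Q \{ \KL{Q}{P} + \lambda \| \mu - Q \| \}$.
The infimum may be restricted to $Q = P_f$ with $f \in \lambda \cF$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The inequality $\le$ follows from $Qf - \psi(f) \le \KL{Q}{P}$.
Conversely, let $f$ attain the supremum to within $\eta^2$, where $0 < \eta < 1$.
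Compare $f$ with $f + \eta (g - f)$ for $g \in \lambda \cF$.
Taylor's theorem gives $\eta (\mu - P_f)(g - f) \le (1 + 2\lambda^2) \eta^2$.
Take the supremum over $g$, and add $\KL{P_f}{P} = P_f f - \psi(f)$, to get
\[
\KL{P_f}{P} + \lambda \| \mu - P_f \| \le \mu f - \psi(f) + (1 + 2 \lambda^2) \eta .
\]
Let $\eta \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Write $K, \Lambda, R$ for the three quantities in \eqref{eq:equiv}, and put $M = e^2$.
If $g$ has oscillation at most $2$, then $P/M \le P_g \le MP$.
Second derivatives of $\psi$ are variances under such tilts.
So for $g, g'$ of oscillation at most $2$ and $t \in [0,1]$,
\begin{equation}
\label{eq:curv}
\frac{1}{M} \, \sigma_P(g' - g)^2 \le \frac{d^2}{dt^2} \psi \big( g + t (g' - g) \big) \le M \sigma_P(g' - g)^2 .
\end{equation}
We also use the Gibbs variational formula
\begin{equation}
\label{eq:gibbs}
\Lambda = \min_\nu \big\{ \KL{\nu}{P^n} + \E_\nu \, n \| \emp_Z - P \| \big\} .
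\end{equation}

\emph{Step 1: $\Lambda \le C K$.}
Condition $P^n$ on the ball from Lemma \ref{lem:ball}, apply Lemma \ref{lem:recenter}, and use the resulting law in \eqref{eq:gibbs}.

\emph{Step 2: $R \le C \Lambda$.}
By \eqref{eq:gibbs} and Lemma \ref{lem:control}, there is a control whose cost and $\E \| T \|$ are both at most $C \Lambda$.
Reverse the order of its coordinates, so that $u_i$ depends only on $Y_{>i}$.

Let $\Phi(z) = n \Psi_1(\emp_z)$, and let $Z$ have density $e^{\Phi - R}$ relative to $P^n$.
Changing one coordinate changes $\Phi$ by at most $2$.
So the conditional laws of $Z$ are $\omega_i = e^{g_i} P$, where $g_i$ depends on $Z_{<i}$ and has oscillation at most $2$.
Couple $Y$ to $Z$ by Lemma \ref{lem:couple}.
With $\bar u_i = \E [ u_i \mid Z ]$ and $\bar T = \E [ T \mid Z ]$,
\[
n \emp_Z = \sum_i ( \omega_i - M \bar u_i P ) + M \bar T .
\]
For every $f \in \cF$,
\[
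( \omega_i - M \bar u_i P ) f - \psi(f)
= \KL{\omega_i}{P} - M P ( \bar u_i g_i ) + \Big[ M P \big( \bar u_i (g_i - f) \big) - \KL{\omega_i}{P_f} \Big] .
\]
By \eqref{eq:curv}, $\KL{\omega_i}{P_f} \ge \sigma_P(g_i - f)^2 / (2M)$.
Since $P \bar u_i = 0$, the Cauchy--Schwarz inequality bounds the bracket by $\frac12 M^3 P \bar u_i^2$.
Summing over $i$ and maximizing over $f$ gives
\[
\Phi(Z) \le \sum_i \Big( \KL{\omega_i}{P} - M P ( \bar u_i g_i ) + \tfrac12 M^3 P \bar u_i^2 \Big) + M \| \bar T \| .
\]
Because of the reversal, $u_i$ is independent of $Z_{<i}$.
Hence $\E P ( \bar u_i g_i ) = \E P ( u_i g_i ) = 0$.
Taking expectations and using \eqref{eq:chain},
\[
R = \E \Phi(Z) - \sum_i \E \KL{\omega_i}{P} \le C \Lambda .
\]

\emph{Step 3: $K \le C (1 + R)$.}
Put $J = \lfloor 2 e^R \rfloor + 1$, and define $\epsilon$ by $n \epsilon^2 = 8 M \ln J$.
Suppose that $f_1, \dots, f_J \in \cF$ are more than $\epsilon$ apart in $\sigma_P$, and let $p_j = dP_{f_j}^n / dP^n$.
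For $j \ne k$, \eqref{eq:curv} gives
\[
\int \sqrt{p_j p_k} \, dP^n
= \exp \Big( n \psi \big( \tfrac{f_j + f_k}{2} \big) - \tfrac n2 \psi(f_j) - \tfrac n2 \psi(f_k) \Big)
\le e^{- n \epsilon^2 / (8M)} = \frac1J .
\]
Integrating $\max_j p_j \ge \sum_j p_j - \sum_{j<k} \sqrt{p_j p_k}$ yields $e^R > J/2$, a contradiction.
So $N_P(\epsilon) < J$.
Also $\psi(f) - Pf \le \frac M2 \sigma_P(f)^2 \le 4 \sigma_P(f)^2$ by \eqref{eq:curv}.
By Jensen's inequality,
\begin{equation}
\label{eq:offset}
R \ge \E \sup_{f \in \cF} \big\{ n (\Pn - P) f - 4 n \sigma_P(f)^2 \big\} \ge W_P(\epsilon) - 4 n \epsilon^2 .
\end{equation}
Each term in \eqref{eq:K} is thus at most $C(1+R)$. This completes the proof of \eqref{eq:equiv}.

\emph{Step 4: the bound \eqref{eq:varadhan}.}
Let $V = \sup_Q \{ F(Q) - \KL{Q}{P} \}$.
For all $\mu$ and $Q$, we have $F(\mu) \le V + \KL{Q}{P} + \| \mu - Q \|$.
By Lemma \ref{lem:dual}, $F \le V + \Psi_1$, and so $\ln \E \, e^{nF(\Pn)} \le nV + R$.

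Conversely, fix $Q$.
Since $\Psi_1(Q) \le \KL{Q}{P}$, Lemma \ref{lem:dual} gives $f \in \cF$ with
\[
F(P_f) - \KL{P_f}{P} \ge F(Q) - \| Q - P_f \| - \KL{P_f}{P} \ge F(Q) - \KL{Q}{P} - \tfrac1n .
\]
By Lemma \ref{lem:stable}, $K_n(P_f) \le C K$.
Restrict the expectation to the ball around $P_f$ in \eqref{eq:lower}, and optimize over $Q$.
This gives $\ln \E \, e^{nF(\Pn)} \ge nV - CK$.

Finally, $F = - \| \cdot - P \|$ and $F = \Psi_1$ are both $1$-Lipschitz and have $V = 0$.
They give the values $-\Lambda$ and $R$.
\end{proof}

To pass from Lipschitz functionals to arbitrary sets, we need a regret bound that is linear in the slope $\lambda$.

\begin{lemma}
\label{lem:slope}
For every $P$ and every $\lambda \ge 1$, we have $\ln \E \, e^{n \Psi_\lambda(\Pn)} \le C \lambda \Gamma_n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:slope}]
By monotone convergence, we may restrict the supremum defining $\Psi_\lambda$ to a finite subclass.
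Let $L$ be the resulting left-hand side.
Among the functions $f - \psi(\lambda f)/\lambda$ with $f$ in this subclass of $\cF$, let $h_z$ be the first that maximizes the integral against $\emp_z$.
Then $|h_z| \le 2$ and $P e^{\lambda h_z} = 1$.

Let $Z$ have density $\exp ( n \lambda \, \emp_z h_z - L )$ relative to $P^n$.
It is exchangeable, with positive conditional densities $w_i$.
By \eqref{eq:chain},
\[
L = \sum_{m=0}^{n-1} t_m , \qquad t_m := \lambda \, \E h_Z(Z_1) - \E \KL{w_{m+1} P}{P} .
\]
The measure $w_{m+1} P$ is also the law of $Z_n$ given $Z_{\le m}$, so it is a martingale in $m$.
By convexity, $t_m$ is nonincreasing.
Hence $L \le 2 \sum_{m \le n/2} (t_m)_+$.
Since $t_0 \le 2 \lambda$, it suffices to prove $t_m \le C \lambda r_m / m$ for $1 \le m \le n/2$.

Fix such an $m$, and write $w = w_{m+1}$ and $\omega = wP$.
Let $A$ and $B$ be the empirical measures of $Z_1, \dots, Z_m$ and of $Z_{m+1}, \dots, Z_{2m}$.
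Let $Z, Z', Z''$ be conditionally i.i.d.\ given $Z_{\le m}$, and put $h = h_Z$, $h' = h_{Z'}$ and $h'' = h_{Z''}$.
Given $Z_{\le m}$, the measure $B$ has mean $\omega$ and is independent of $(h', h'')$.
With $\Delta' = \ln w - \lambda h'$, we therefore have
\[
t_m = \lambda \, \E B (h - h') - \E \, \omega \Delta' .
\]
Since $\omega e^{-\Delta'} = 1$, we can write $\omega \Delta' = \omega \gamma(\Delta')$, where $\gamma(s) = e^{-s} - 1 + s \ge c \min (s^2, |s|)$.
Define $\Delta''$ in the same way.
As $\Delta'' - \Delta' = \lambda (h' - h'')$ and $|h' - h''| \le 4$,
\[
\gamma(\Delta') + \gamma(\Delta'') \ge c \lambda (h' - h'')^2 .
\]
Also $\E A (h - h') = 0$, because $A$ is a function of $Z_{\le m}$.
So for a universal $c_1 > 0$,
\begin{equation}
\label{eq:replica}
t_m / \lambda \le \E (B - A)(h - h') - c_1 \, \E B (h' - h'')^2 .
\end{equation}

Both differences belong to $\cG = \{ 2f + a : f \in \cF , \ |a| \le 2 \}$.
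We claim that for $0 < \eta \le 1/3$, and for $\chi(s)$ equal to $s$, $s^2$ or $-s^2$,
\begin{equation}
\label{eq:sym}
\E \sup_{g \in \cG} \big\{ (B - A) \chi(g) - \eta (A + B) g^2 \big\} \le \frac{128 \, r_m}{\eta m} .
\end{equation}
To see this, swap each pair $(Z_i, Z_{m+i})$ at random and split the supremum in two.
Each part is at most $\frac1m \sup_x \E \sup_g \sum_i [ \zeta_i \chi(g(x_i)) - \eta g(x_i)^2 ]$.
The contraction inequality \cite[Lemma 5]{MZ03} states that
\[
\E \sup_g \Big\{ \sum_i \zeta_i \chi(g(x_i)) + b(g) \Big\} \le \E \sup_g \Big\{ \operatorname{Lip}(\chi) \sum_i \zeta_i g(x_i) + b(g) \Big\}
\]
for any deterministic $b$.
Here $\operatorname{Lip}(\chi) \le 8$ on $[-4,4]$.
Substituting $g = 8 \tilde g / \eta$, with $\tilde g \in \cF + \R$, bounds each part by $64 r_m / (\eta m)$.
This proves \eqref{eq:sym}.

With $\eta = 1/3$, \eqref{eq:sym} shows that $\E B g^2 \le 2 \E A g^2 + C r_m/m$ for any random $g \in \cG$.
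The same holds with $A$ and $B$ exchanged.
Hence, for any $0 < \eta \le 1/3$,
\begin{align*}
\E (B - A)(h - h')
&\stackrel{(a)}{\le} 3 \eta \, \E A (h - h')^2 + \frac{C r_m}{\eta m} \\
&\stackrel{(b)}{=} 3 \eta \, \E A (h' - h'')^2 + \frac{C r_m}{\eta m}
\stackrel{(c)}{\le} 6 \eta \, \E B (h' - h'')^2 + \frac{C r_m}{\eta m} .
\end{align*}
Here (a) uses \eqref{eq:sym} with $\chi(s) = s$ and then compares $B$ with $A$.
Step (b) holds because $h, h', h''$ are conditionally i.i.d., and (c) compares $A$ with $B$.
Take $\eta = \min (c_1/6, 1/3)$ and substitute into \eqref{eq:replica}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}]
Lemma \ref{lem:slope} with $\lambda = 1$, together with \eqref{eq:equiv}, gives $\sup_P K_n(P) \le C \Gamma_n$.
The lower bound in \eqref{eq:sets} follows by applying Theorem \ref{thm:lower} to each $Q \in \cA^{-\delta}$.

For the upper bound, let $C_1 \ge 4$ be a valid constant in Lemma \ref{lem:slope}.
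Put $t = 2 C_1 \Gamma_n / n$, take $\delta \ge 2t$, and let $I = \inf_{\cA^{+\delta}} \KL{\cdot}{P}$.
For $\mu \in \cA$, define $I_\mu(s) = \inf \{ \KL{Q}{P} : \| Q - \mu \| \le s \}$.
This function is convex and nonincreasing, so its lower semicontinuous envelope at $t$ is at least $I_\mu(\delta) \ge I$.
By Lemma \ref{lem:dual}, $\Psi_\lambda(\mu) = \inf_{s \ge 0} \{ I_\mu(s) + \lambda s \}$.
The Fenchel--Moreau theorem therefore gives
\[
I \le \sup_{\lambda \ge 0} \{ \Psi_\lambda(\mu) - \lambda t \} \le \sup_{k = 1, 2, \dots} \{ \Psi_k(\mu) - (k-1) t \} .
\]
Consequently,
\[
\Pr ( \Pn \in \cA )
\le e^{-nI} \sum_{k \ge 1} \E \, e^{n \Psi_k(\Pn) - n (k-1) t}
\le e^{-nI} \sum_{k \ge 1} e^{(2-k) C_1 \Gamma_n}
\le e^{-nI + n \delta} .
\]

Next we prove the first inequality in \eqref{eq:compare}.
Fix $x \in \cX^m$ with $m \le n$.
Put $P = \emp_x$, $\theta = n/m$ and $\bar f = f - Pf$.
The supremum in \eqref{eq:offset} is an even convex function of $\sum_k (\delta_{Z_k} - P)$.
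By the usual desymmetrization inequality, its mean does not increase if this sum is replaced by $\frac12 \sum_k \zeta_k (\delta_{Z_k} - P)$.

Generate each $Z_k$ by choosing a uniform index in $\{1, \dots, m\}$, and let $S_i$ be the sum of the signs attached to index $i$.
The law of $(S_i)$ is invariant under coordinate sign changes.
Since $\E S_i^2 = \theta$ and $\E S_i^4 \le 4 \theta^2$, H\"older's inequality puts $s := \frac12 \E |S_i|$ in $[\sqrt\theta / 4 , \sqrt\theta / 2]$.
Averaging over the magnitudes $|S_i|$ by Jensen's inequality,
\begin{align*}
R_n(P)
&\ge \E \sup_{f \in \cF} \sum_{i=1}^m \big( s \zeta_i \bar f(x_i) - 4 \theta \bar f(x_i)^2 \big) \\
&\ge \frac{1}{64} \, \E \sup_{f \in \cF} \sum_{i=1}^m \big( \zeta_i \bar f(x_i) - \bar f(x_i)^2 \big) ,
\end{align*}
where the last step restricts $f$ to $\frac{s}{4\theta} \cF$.
Allowing an additive constant in the last supremum adds exactly $1/4$ to its mean.
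So $r_m \le 64 \sup_P R_n(P) + 1/4$, and \eqref{eq:equiv} completes the proof of \eqref{eq:compare}.

Finally, suppose that \eqref{eq:sets} holds for some $\delta$, and let $\cA$ be the closed $\delta$-ball around $P$.
Then $P \in \cA^{-\delta}$, so $\Pr ( \| \Pn - P \| \le \delta ) \ge e^{-n\delta}$.
The converse part of Theorem \ref{thm:lower} gives $K_n(P) \le C (1 + n \delta)$.
\end{proof}

\end{document}
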